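# Common Refinements of Causal Models Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Rischel's category FinMod of finite causal models and abstractions, two models with a common abstraction can describe the same system when they have a *common refinement*. We prove that no algorithm decides whether they have one. This holds with the largest possible gap: pairs with an exact refinement cannot be told from pairs where every refinement has nearly maximal error. With a constant gap, it holds for two nine-variable Bayesian networks which have a common causal order and agree on all interventional distributions of their shared variables. Allowing profinite refinements does not help. The obstruction is topological. From a simplicial complex containing the boundary of a simplex, we build two models which have a common refinement precisely when that boundary is null-homotopic.

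## 1 Introduction

> Time is what keeps everything from happening at once.
>
> Ray Cummings

Two people who model one system will seldom choose the same variables. Suppose their models agree wherever they can be compared. Could both be right? For probability distributions the answer is always yes, since two distributions with the same marginal on their overlap extend to a joint one [19]. For causal models, we must ask for a third model, perhaps much more detailed, which has both as simplifications and reproduces their predictions under intervention.

In [14], Rubenstein et al. made precise what such a simplification is. In [12], Rischel organized finite causal models into a category of *abstractions*, each with an *error* between 0 and 1, and defined *profinite models* through their finite abstractions. The axiom behind that definition says that two views of one model which agree on a common abstraction have a finite common refinement, at arbitrarily small extra error [12, Prop. 5.6]. This leaves open which pairs of models can occur as such views. That is our question.

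Several versions of it have been studied. In [8], Janzing posed the *causal marginal problem* of merging models on overlapping variables. In [5], Gresele et al. treat its counterfactual form for categorical models, and in [17], Schooltink–Zennaro allow the models to have different resolutions. These works fix the variables of the joint model. If its outcome sets are fixed as well, existence is a finite disjunction of systems of real polynomial constraints, and so is decidable. In [15], Sargsyan gives a cohomological obstruction to gluing around a cycle of three contexts. The closest negative result is due to Li [9]: it is undecidable whether two Bayesian network *structures* imply a conditional independence. That result concerns all distributions with the given graphs, and involves no interventions or approximation.

Here the two models are given completely, by tables of rational numbers, and the refinement may split their variables into smaller ones. We prove the following (Theorem 5.5, Corollary 5.6 and Theorem 6.2).

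1. For every $\delta>0$, no algorithm distinguishes pairs with an exact common refinement from pairs where every common refinement has error above $1-\delta$. The models can be taken to be deterministic.
2. With $1/6$ in place of $1-\delta$, the same holds for two networks of nine variables each. They share seven variables, agree on all interventional distributions of these, and have a common causal order.
3. The number of variables needed in a refinement has no computable bound.
4. Statements 1 and 2 remain true for profinite refinements.

The idea is as follows. Acyclicity puts all the low-level variables in one linear order. Each bit of a high-level value is settled somewhere in this order, and effects are settled after their causes. A value with $d$ bits thus has $d$ *deadlines*. We also let it carry a vertex of a simplicial complex. Our two models together demand that, when $d$ values carry vertices which span no simplex, another value exists whose deadlines are later than the earliest of theirs. With suitable boundary conditions, a finite set closed under this demand amounts to a filling of a sphere. For $d=3$, this is the word problem for groups.

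Contractibility of loops was used in this way by Gafni–Koutsoupias [3] and Herlihy–Rajsbaum [6], to show that solvability of distributed tasks is undecidable. There the topology comes from processes with partial knowledge. Here every mechanism may see the entire past, and the topology comes from the deadlines.

### 1.1 Guide to reading

Section 2 contains all the topology, and Section 3 recalls abstractions and their errors. Section 4 is the core of the paper: it converts fillings into causal orders and back. Section 5 builds the models, and Section 6 treats profinite refinements. Readers who only want the first statement can skip Section 5.2, and take the element $r$ to be zero throughout Section 4.

## 2 Simplicial complexes

Fix $d\ge2$. We write $[d]=\{1,\dots,d\}$, $\mathbf 1=(1,\dots,1)$, and $\sigma\subseteq\mathbb R^d$ for the simplex spanned by the basis vectors $e_1,\dots,e_d$. Our natural numbers include 0.

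**Definition 2.1.** A *marked complex* is a finite simplicial complex $\Delta$ whose vertex set $W$ contains $[d]$, and in which every proper subset of $[d]$ is a simplex. It is *fillable* if the resulting inclusion $\partial\sigma\to|\Delta|$ is null-homotopic, that is, extends continuously to $\sigma$.

For nonempty $I\subsetneq[d]$, let $\Delta_I$ be the set of subsets of $I$, and let $\Delta_{[d]}=\Delta$. A tuple $(w_1,\dots,w_d)\in W^d$ is *$I$-bad* if $\{w_1,\dots,w_d\}\notin\Delta_I$.

**Example 2.2.** For $d=2$, being fillable means that a path joins the vertices 1 and 2. For $d=3$, it means that the loop through $1,2,3$ is contractible.

**Proposition 2.3.** For $d=3$, it is undecidable whether a marked complex is fillable.

*Proof.* By Novikov [10] and Boone [2], it is undecidable whether a word $g$ is trivial in a finitely presented group. Add a generator $x$ and the relation $x=g$. Triangulate the presentation complex so that the loop $x$ has three edges, and name its vertices $1,2,3$. The result is fillable if and only if $g$ is trivial. □

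### 2.1 Schedules

**Definition 2.4.** A *schedule* is a nonempty finite set $P\subseteq W\times\{1,2,\dots\}^d$ with the following property. Whenever $(w_1,t^1),\dots,(w_d,t^d)\in P$ and $(w_1,\dots,w_d)$ is $I$-bad, some $(w,t)\in P$ satisfies
$$t_i>\min_j t^j_i\qquad\text{for all } i\in I.$$
The $d$ given elements need not be distinct.

The next lemma is a relative of Scarf's argument with primitive sets [16], and of the contractibility of the Buchberger complex [11, proof of Thm. 1.12]. We give a direct proof.

**Lemma 2.5.** If a schedule exists, then $\Delta$ is fillable.

*Proof.* For $p=(w,t)\in P$ and $z\in\sigma$, put $h_p(z)=\max_i z_i/t_i>0$. Let $P(z)$ be the set of $p$ which minimize $h_p(z)$.

Let $I$ be the support of $z$. Then the vertices of any $p_1,\dots,p_d\in P(z)$ form a simplex of $\Delta_I$. Otherwise Definition 2.4 would give $q\in P$ with
$$h_q(z)<\max_{i\in I}\frac{z_i}{\min_j t_i^j}=\max_j h_{p_j}(z),$$
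contradicting minimality.

By continuity, each $z$ has a neighbourhood on which $P(z')\subseteq P(z)$. Triangulate $\sigma$ so finely that every simplex lies in one of these neighbourhoods. Send each vertex $z'$ of the triangulation to the vertex of some element of $P(z')$. Simplices have at most $d$ vertices, so this defines a simplicial map $\sigma\to|\Delta|$. It takes every proper face of $\sigma$ into itself. Its restriction to $\partial\sigma$ is therefore homotopic to the inclusion, along straight lines. □

### 2.2 Candidates

In the other direction we need more than a schedule. The element required by Definition 2.4 must come from a list of candidates whose length does not depend on the filling.

**Definition 2.6.** Let $\Gamma_n=\{p\in\mathbb N^d:\sum_ip_i=n\}$, and let
$$J=\big([d]\times\{2,\dots,d\}\big)\sqcup\Gamma_{d^2}.$$
Suppose $n$ is a positive multiple of $d^2$ and $p^1,\dots,p^d\in\Gamma_n\cup\{*\}$. For $c\in J$, the *candidate* $q_c\in\Gamma_n\cup\{*\}$ is defined as follows.

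1. If $c\in\Gamma_{d^2}$, then $q_c=(n/d^2)\,c$.
2. If $c=(j,i)$, then $q_c=p^j+\mathbf 1-d\,e_i$, provided $p^j\neq *$ and this point lies in $\Gamma_n$. Otherwise $q_c=*$.

**Lemma 2.7.** If $\Delta$ is fillable, there are $n$ and $v:\Gamma_n\to W$ with the following property. Whenever $p^1,\dots,p^d\in\Gamma_n$ and $(v(p^1),\dots,v(p^d))$ is $I$-bad, some candidate $q_c\in\Gamma_n$ satisfies $(q_c)_i>\min_jp^j_i$ for all $i\in I$.

*Proof.* Let $\eta=1/(d+1)$. On the collar $\{z\in\sigma:\min_i z_i\le\eta\}$, let $\varphi(z)\in\partial\sigma$ be the vector $(\max(z_i-\eta,0))_i$, normalized to have sum 1. On the boundary of the inner simplex $\{\min_i z_i\ge\eta\}$, this is the affine homeomorphism onto $\partial\sigma$. Since $\Delta$ is fillable, $\varphi$ extends to a continuous map $\sigma\to|\Delta|$.

Choose a multiple $n$ of $d^2$ so large that, for $p,p'\in\Gamma_n$ with $\|p-p'\|_1\le2d^2$, all barycentric coordinates of $\varphi(p/n)$ and $\varphi(p'/n)$ differ by less than $1/|W|$. Let $v(p)$ be a vertex with the largest coordinate in $\varphi(p/n)$. That coordinate is at least $1/|W|$. Given an $I$-bad tuple, put $m_i=\min_jp^j_i$.

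First let $I=[d]$. The number $g=\|p^j-m\|_1=n-\sum_im_i$ does not depend on $j$. If $g\le d^2$, every $v(p^j)$ has a positive coordinate in $\varphi(p^1/n)$, so these vertices span a simplex. Hence $g>d^2$. Choose $j$ with $p^j_1=m_1$. Then $p^j_i-m_i\ge d$ for some $i\ge2$. The candidate $q_{(j,i)}$ lies in $\Gamma_n$ and exceeds $m$ in every coordinate.

Now let $I\ne[d]$, so that $v(p)\notin I$ for some $p=p^j$. Then $p_k>\eta n$ for some $k\notin I$, since otherwise $\varphi(p/n)$ would be supported in $I$. For $i\neq k$, let $q_i$ be the least multiple of $n/d^2$ greater than $p_i$. These numbers sum to at most $n-p_k+(d-1)n/d^2<n$. Letting $q_k$ be the remainder gives a candidate of the first kind which exceeds $p$ on $I$. □

## 3 Finite graphical models

We use the definitions of [12, Defs. 4.1, 4.10, 4.15].

**Definition 3.1.** A *finite model* $M$ is a finite directed acyclic graph of variables. Each variable $X$ has a nonempty finite outcome set $M[X]$ and a *mechanism*, a stochastic matrix from the outcomes of its parents to $M[X]$. A *value* of a set of variables is an element of the product of their outcome sets. An intervention replaces some mechanisms by constants.

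An *abstraction* $\alpha:M\to N$ gives each variable $X$ of $N$:

1. a nonempty *cluster* of variables of $M$, different clusters being disjoint;
2. a surjection from the values of that cluster to $N[X]$. We call the image of a value its *label*.

Variables outside the clusters are forgotten. Abstractions compose in the evident way.

Given an intervention on a union of clusters, we compare two distributions on the remaining variables of $N$. One is the distribution of their labels in $M$. The other is their distribution in $N$, under the intervention given by the labels of the imposed values. The *error* $e(\alpha)\in[0,1]$ is the maximum of $\sqrt{\mathrm{JSD}}$ between the two, over all such interventions, including the empty one. We call $\alpha$ *exact* if $e(\alpha)=0$.

Here $\mathrm{JSD}(\mu,\nu)$ is the mutual information, in bits, between a fair coin and a sample drawn from $\mu$ or $\nu$ according to that coin. In [12] the maximum also runs over subsets of the remaining variables. This changes nothing, since marginalizing does not increase JSD.

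**Definition 3.2.** A *cospan* is a pair of exact abstractions $f:A\to C$ and $g:B\to C$. A *common refinement* is a finite model $M$ with abstractions $a,b$ making this square commute:

$$\begin{array}{ccc} M & \xrightarrow{\;a\;} & A\\ \downarrow{\scriptstyle b} & & \downarrow{\scriptstyle f}\\ B & \xrightarrow{\;g\;} & C\end{array}$$

Thus $fa$ and $gb$ have the same clusters and the same labels. The *error* of the refinement is $\max(e(a),e(b))$.

### 3.1 Causal maps

We number the variables of $M$ as $1,\dots,T$, with parents before children.

**Definition 3.3.** For values $x,x'$ of the same set of variables, the *split* $\operatorname{sp}(x,x')$ is the first variable at which they differ, or $\infty$ if $x=x'$. Let $\rho$ send some values of one set of variables to values of a disjoint set. It is *causal* if
$$\operatorname{sp}(\rho x,\rho x')>\operatorname{sp}(x,x')\qquad\text{whenever }x\ne x'.$$
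A *task* specifies two such sets, and which outputs are correct for each input. It is *solvable on* a set of inputs if some causal map on that set gives only correct outputs. It is *locally solvable* if it is solvable on every set of at most $d+1$ inputs.

**Remark 3.4.** Draw a value independently from each mechanism at each configuration of its parents, and call the collection $\omega$ the *noise*. It determines the outcome of every intervention. Fix $\omega$, and keep any other interventions fixed. The map from the value imposed on one set to the resulting value of a disjoint set is then causal, since nothing before the split changes.

Conversely, a causal map defined on all inputs expresses each output variable as a function of earlier input variables. It can therefore be used as a family of mechanisms.

For a nonconstant function $\phi$ on the values of a set of variables, let $\operatorname{last}(\phi)$ be the last variable on which it depends. We write $[\phi=c]$ for the truth value, 0 or 1.

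**Lemma 3.5.** Let $\mathbf K$ be a set of variables disjoint from the arguments of $\phi$, with labels in $\{0,1\}$. Suppose that, for each $c$, the task of giving $\mathbf K$ the label $[\phi=c]$ is locally solvable. Then $\mathbf K$ has two values with different labels and split greater than $\operatorname{last}(\phi)$.

*Proof.* Take $x,x'$ which differ only at $\operatorname{last}(\phi)$ and have $\phi(x)\ne\phi(x')$. Solve the task for $c=\phi(x)$ on $\{x,x'\}$. □

### 3.2 Lower bounds on error

**Lemma 3.6.** Let $\mu,\nu$ be distributions on a finite set, and let $s=\nu(\operatorname{supp}\mu)$.

1. $\mathrm{JSD}(\mu,\nu)\ge(1-s)/2$.
2. If $\mu$ is a point mass, then $\mathrm{JSD}(\mu,\nu)\ge1-h_2\big(s/(1+s)\big)$, where $h_2$ is binary entropy.

*Proof.* JSD is 1 minus the conditional entropy of the coin given the sample. With probability $(1-s)/2$, the sample lies outside $\operatorname{supp}\mu$ and determines the coin. If $\mu$ is a point mass, there is only one other sample, and it leaves entropy $h_2(s/(1+s))$. □

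A *test* consists of an abstraction $\alpha:M\to N$ and an intervention on a union of its clusters. The noise $\omega$ *passes* if the resulting labels have positive probability in $N$ under the corresponding intervention.

**Corollary 3.7.** Given $k$ tests on $M$, whose abstractions have error at most $\epsilon$ with $2k\epsilon^2<1$, some $\omega$ passes all of them.

*Proof.* By Lemma 3.6, each test fails with probability at most $2\epsilon^2$. □

**Lemma 3.8.** Consider $k$ tasks on pairwise disjoint sets of variables. Suppose task $j$ is not solvable on a set $D_j$ of at most $d+1$ inputs. Then any causal map from $\prod_jD_j$ to the joint outputs is correct for all tasks on at most a fraction $(d/(d+1))^k$ of the inputs.

*Proof.* Draw the inputs independently and uniformly. We define $V_j(\tau)$, a function of the input and output variables of task $j$ up to $\tau$, by backward recursion. Let $V_j(T)$ be the indicator of correctness.

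- If $\tau$ is an input variable of task $j$, let $V_j(\tau-1)$ be the average of $V_j(\tau)$ over its conditional distribution given the earlier input variables of that task.
- If $\tau$ is an output variable of task $j$, take the maximum over its outcomes.
- Otherwise put $V_j(\tau-1)=V_j(\tau)$.

Choosing maximizers defines a causal map on $D_j$ with success probability $V_j(0)$. It fails on some input, so $V_j(0)\le d/(d+1)$.

Now run the given joint map. All outputs up to $\tau$ are functions of the inputs up to $\tau$. At each step, at most one factor of $\prod_jV_j(\tau)$ changes. At an output variable that factor cannot increase. At an input variable its conditional expectation is unchanged, by independence of the inputs. Hence $\mathbb E\prod_jV_j(T)\le\prod_jV_j(0)$. □

## 4 Relays

We now describe the tasks which our models will impose. In the forward task, $d$ *columns*, each holding a vertex and $d$ bits, pass bits to one of many *registers*. In the backward tasks, a register is copied into all the columns.

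**Definition 4.1.** For a marked complex $\Delta$, define the following finite sets.

1. $\mathcal U$ consists of tuples $u=(I,k,x_1,\dots,x_d)$ with $I\subseteq[d]$, $k\in\{0,1\}$, and columns $x_j\in W\times\{0,1\}^d$. We call $u$ *active* if $I=\emptyset$ or the vertices of its columns are $I$-bad.
2. $\Lambda$ consists of *pointers* $\lambda=(c,w,s)$, with $c\in J$, $w\in W$ and $s:[d]\to[d]$.
3. $\mathcal O=\Lambda\times(\{0,1\}^d)^{J\times W}$. An element $o$ has a pointer and registers $o_{c,w}$.

We make $\mathcal O$ an abelian group, using any cyclic structure on $\Lambda$ and addition mod 2 on bits.

For $\lambda=(c,w,s)$, let $\Phi(u,\lambda)\in\mathcal O$ have pointer $\lambda$. If $u$ is active, bit $i$ of its register $(c,w)$ is
$$\begin{cases}\text{bit } i \text{ of } x_{s(i)} & i\in I,\\ k & i\notin I.\end{cases}$$
All other bits are zero. Write $\Phi(u)=\{\Phi(u,\lambda):\lambda\in\Lambda\}$. Finally, put
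$$\Psi(o,\lambda)=\big(\emptyset,\ [\text{pointer of }o=\lambda],\ (w,o_{c,w}),\dots,(w,o_{c,w})\big)\in\mathcal U.$$

**Definition 4.2.** A *relay* consists of variables $1,\dots,T$ with finite outcome sets, and disjoint clusters $\mathbf S,\mathbf K,\mathbf X_1,\dots,\mathbf X_d,\mathbf Y$ among them. These have surjective label maps $\ell$ to, respectively, the subsets of $[d]$, the set $\{0,1\}$, the set $W\times\{0,1\}^d$ for each $\mathbf X_j$, and $\mathcal O$. We let $\mathbf U$ be the union of all the clusters except $\mathbf Y$, so that its values have labels in $\mathcal U$.

1. The *forward task* has input a value $x$ of $\mathbf U$. It asks for a value of $\mathbf Y$ with label in $\Phi(\ell x)$.
2. The *backward task* for $\lambda$ has input a value $y$ of $\mathbf Y$. It asks for a value of $\mathbf U$ with label $\Psi(\ell y,\lambda)$.

**Remark 4.3.** The bit $k$ prevents the pointer from being chosen last. It can report on the pointer, and the registers can report on it, so there must be register bits which are still open when the pointer is settled.

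### 4.1 From a filling to a relay

**Proposition 4.4.** If $\Delta$ is fillable, there are a relay and a map $\pi$ from values of $\mathbf U$ to $\Lambda$ such that:

1. Every backward task is solvable on all inputs.
2. For each $r\in\mathcal O$ there is a causal map $\rho_r$, defined on all values of $\mathbf U$, with $\ell(\rho_rx)=\Phi(\ell x,\pi x)-r$.
3. The map $(\ell,\pi)$ is onto $\mathcal U\times\Lambda$.
4. $\mathbf K$ is a single bit equal to its label, and a uniformly random value of $\mathbf Y$ has a uniform label.

*Proof.* Take $n$ and $v$ from Lemma 2.7. The variables come in four stages, in the following order. The letter indicates the cluster.

- *Stage 0.* A variable $S$ holding a pair $(I,\lambda_0)$, with label $I$. Then, for each $j$, a variable of $\mathbf X_j$ holding a vertex $w_j$ and a binary *flag*.
- *Stage 1.* For each $p\in\Gamma_n$ in lexicographic order, a variable $Y^p\in\{0,1\}^J$, followed by bits $X_1^p,\dots,X_d^p$.
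- *Stage 2.* A variable $Y^{\rm ptr}\in\Lambda$, followed by the bit $K$.
- *Stage 3.* For $\tau=0,\dots,n+2$, a variable $Y^{(\tau)}\in(\{0,1\}^d)^{J\times W}$, followed by $X_1^{(\tau)},\dots,X_d^{(\tau)}\in\{0,1\}^d$.

The *position* $p^j$ of column $j$ is the first $p$ with $X_j^p=1$, or $*$ if there is none. The position of $c\in J$ is defined in the same way from the bits $Y^p_c$. Put
$$D(w,p)=\begin{cases}p+2\cdot\mathbf 1 & \text{if } p\in\Gamma_n\text{ and }v(p)=w,\\ \mathbf 1&\text{otherwise.}\end{cases}$$
The *deadline vector* of register $(c,w)$ is $D(w,\text{position of }c)$. That of column $j$ is $D(w_j,p^j)$ if its flag is 0, and the zero vector if its flag is 1.

The label of $\mathbf X_j$ has vertex $w_j$, and the label of $\mathbf Y$ has pointer $Y^{\rm ptr}$. Bit $i$ of a column or register is read from the matching entry of its Stage 3 variable, at the $\tau$ equal to its $i$-th deadline. These label maps are surjective, and statement 4 holds because the deadlines of $\mathbf Y$ depend only on Stage 1.

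For statement 1, let $\lambda=(c,w,s)$. Set $S=(\emptyset,\lambda)$, all $w_j=w$, and all flags to 0. Then set
$$X^p_j=Y^p_c,\qquad K=[Y^{\rm ptr}=\lambda],\qquad X_j^{(\tau)}=Y^{(\tau)}_{c,w}.$$
This is causal. Each column gets the deadlines of register $(c,w)$, and hence its bits.

For statement 2, begin with $r=0$. Let $q_c$ be the candidates of $p^1,\dots,p^d$, and set $Y^p_c=[q_c=p]$, so that $c$ has position $q_c$. For $c\in\Gamma_{d^2}$ this is constant. For $c=(j,i)$, it asks whether $p^j=p-\mathbf 1+d\,e_i$. Since $i\geq2$, that point has a smaller first coordinate than $p$, so the answer depends only on earlier variables.

Call $\lambda=(c,w,s)$ *feasible* if, for every $i\in I$, the $i$-th deadline of column $s(i)$ is less than that of register $(c,w)$. Let $\pi x$ be $\lambda_0$ if $\lambda_0$ is feasible or no pointer is feasible. Otherwise let it be the first feasible pointer in some fixed order. This depends only on Stages 0 and 1, and we set $Y^{\rm ptr}=\pi x$.

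If $\ell x$ is active, a feasible pointer exists:

- If $I=\emptyset$, every pointer is feasible.
- If some column $j$ has deadline vector $0$ or $\mathbf 1$, take any $c\in\Gamma_{d^2}$, with $w=v(q_c)$ and $s$ constantly $j$.
- Otherwise every column has $v(p^j)=w_j$ and deadline vector $p^j+2\cdot\mathbf 1$. Take $c$ from Lemma 2.7, put $w=v(q_c)$, and let $s(i)$ be a $j$ minimizing $p^j_i$.

In Stage 3, write each bit of $\Phi(\ell x,\pi x)$ at its deadline, and write zeros elsewhere. Activity is known after Stage 0, $K$ is known after Stage 2, and feasibility makes each required column bit available in time. This defines $\rho_0$. To get $\rho_r$, subtract the pointer of $r$ from $Y^{\rm ptr}$, and the registers of $r$ from every $Y^{(\tau)}$.

For statement 3, set all flags to 1. Then every pointer is feasible, so $\pi x=\lambda_0$, and the label can be chosen freely. □

### 4.2 From a relay to a filling

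**Proposition 4.5.** Suppose all backward tasks of a relay are locally solvable, and $t_0\geq0$ has the following properties.

1. The pointer of $\ell y$ depends only on variables $\le t_0$.
2. $\mathbf K$ has values $k^0,k^1$ with different labels and $\operatorname{sp}(k^0,k^1)>t_0$.
3. Whenever values $u^0,\dots,u^d$ of $\mathbf U$ agree on the variables $\le t_0$, there are $r\in\mathcal O$ and a causal map $\rho$ from them to values of $\mathbf Y$, with $\ell(\rho u^m)+r\in\Phi(\ell u^m)$ for all $m$.

Then there is a schedule $P\subseteq W\times[T]^d$. In particular, $\Delta$ is fillable.

*Proof.* A *probe* for $(w,t)$ in $\mathbf X_j$ is a list of values $x^0,\dots,x^d$ of $\mathbf X_j$, all with vertex $w$, such that for each $i\in[d]$ the labels of $x^0$ and $x^i$ differ in bit $i$, and $\operatorname{sp}(x^0,x^i)\ge t_i$. Let $P$ consist of those $(w,t)\in W\times\{t_0+1,\dots,T\}^d$ which have a probe in every $\mathbf X_j$.

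We prove nonemptiness and the closure property together. For nonemptiness, take $I=\emptyset$ and arbitrary values $x^0_j$ of $\mathbf X_j$. For closure, take $(w_j,t^j)\in P$ with $I$-bad vertices, and a probe $x^0_j,\dots,x^d_j$ for $(w_j,t^j)$ in $\mathbf X_j$.

Choose a value $s_I$ of $\mathbf S$ with label $I$. Put $u^0=(s_I,k^0,x^0_1,\dots,x^0_d)$ and
$$u^i=\begin{cases}(s_I,k^0,x^i_1,\dots,x^i_d)&i\in I,\\ (s_I,k^1,x^0_1,\dots,x^0_d)&i\notin I.\end{cases}$$
All these values have active labels, and they agree on the variables $\le t_0$. For $i\in I$ we also have $\operatorname{sp}(u^0,u^i)\ge\min_jt^j_i$.

Take $\rho$ and $r$ from property 3, and let $y^m=\rho u^m$. By causality, the $y^m$ agree on the variables $\le t_0$. So the elements $\ell y^m+r$ all have the same pointer $\lambda=(c,w,s)$, and $\ell y^m+r=\Phi(\ell u^m,\lambda)$.

It follows that $\ell y^0$ and $\ell y^i$ differ in bit $i$ of register $(c,w)$. For $i\in I$, this is because bit $i$ was changed in every column, including column $s(i)$. For $i\notin I$, it is because $k$ was changed. Thus $t_i:=\operatorname{sp}(y^0,y^i)$ is at most $T$. By causality $t_i>t_0$, and $t_i>\min_jt^j_i$ for $i\in I$.

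Finally, solve the backward task for $\lambda$ on $y^0,\dots,y^d$. The $\mathbf X_j$-parts of the outputs form a probe for $(w,t)$, for every $j$. Hence $(w,t)\in P$, so $P$ is a schedule and Lemma 2.5 applies. □

**Corollary 4.6.** If $\Delta$ is not fillable, every relay has a task which is not locally solvable.

*Proof.* Suppose all tasks are locally solvable, and let $t_0$ be the last variable on which the pointer depends. The backward tasks and Lemma 3.5 give property 2. The forward task gives property 3, with $r=0$. □

## 5 Common refinements

Fix *rest values* $u^\circ=(\emptyset,0,(1,0),\dots,(1,0))\in\mathcal U$, $\lambda^\circ\in\Lambda$ and $o^\circ\in\mathcal O$. A *switch* is a parentless variable whose mechanism is the constant "off". Its other outcomes occur only by intervention. When a model has variables $S,K,X_1,\dots,X_d$, we regard their joint value as an element $u\in\mathcal U$.

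### 5.1 Deterministic models

**Definition 5.1.** The cospan $A\to C\leftarrow B$ of a marked complex is as follows.

1. $A$ has a switch $E\in\{\text{off},\text{on}\}$, a variable $U\in\mathcal U\times\Lambda$ with constant mechanism $(u^\circ,\lambda^\circ)$, and a variable $Y\in\mathcal O$. If $E$ is on and $U=(u,\lambda)$, then $Y=\Phi(u,\lambda)$. Otherwise $Y=o^\circ$.
2. $B$ has a switch $E'\in\{\text{off}\}\sqcup\Lambda$, a variable $Y\in\mathcal O$ with constant mechanism $o^\circ$, and variables $S,K,X_1,\dots,X_d$. If $E'=\lambda$, then $u=\Psi(Y,\lambda)$. Otherwise $u=u^\circ$.
3. $C$ has variables $U\in\mathcal U$ and $Y\in\mathcal O$, with constant mechanisms $u^\circ$ and $o^\circ$.

The abstraction $f$ forgets $E$ and the second component of $U$. The abstraction $g$ forgets $E'$ and merges $S,K,X_1,\dots,X_d$ into $U$. Both are exact, because a forgotten switch stays off.

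**Theorem 5.2.** From a marked complex $\Delta$ and a rational $\delta>0$, one can compute a cospan of deterministic models such that:

1. If $\Delta$ is fillable, it has an exact deterministic common refinement.
2. Otherwise, every common refinement has error greater than $1-\delta$.

*Proof.* We use the disjoint union of $m$ copies of Definition 5.1, for $m$ chosen below.

For statement 1 it suffices to refine one copy. Let $M$ consist of $E,E'$, followed by the relay of Proposition 4.4, with an edge from each variable to each later one. Fix a value $x^\circ$ of $\mathbf U$ with $(\ell,\pi)(x^\circ)=(u^\circ,\lambda^\circ)$, and a value $y^\circ$ of $\mathbf Y$ with label $o^\circ$.

- The variables of $\mathbf Y$ follow $\rho_0$ if $E$ is on. Otherwise they take their values in $y^\circ$.
- The variables of $\mathbf U$ follow the solution of the backward task for $\lambda$ if $E'=\lambda$. Otherwise they take their values in $x^\circ$.

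Let $a$ forget $E'$, and label $\mathbf U$ by $(\ell,\pi)$ and $\mathbf Y$ by $\ell$. Let $b$ forget $E$ and use the labels $\ell$. Then $fa=gb$.

Under an intervention on clusters of $a$, the switch $E'$ is off. So $\mathbf U$ has either its rest value or the imposed one, and the label of $\mathbf Y$ follows the mechanism of $A$ unless it is imposed too. Thus $a$ is exact. Under an intervention on clusters of $b$, the switch $E$ is off and $\mathbf Y$ is constant. Each cluster of $\mathbf U$ which is not imposed reads only $E'$ and $\mathbf Y$, and follows the mechanism of $B$. Thus $b$ is exact.

For statement 2, let $(M,a,b)$ be any common refinement. Since $fa=gb$, each of the $m$ copies determines a relay on the variables of $M$. By Corollary 4.6, each has a task which is not solvable on some set of at most $d+1$ inputs. Either at least $m/2$ of these tasks are forward or at least $m/2$ are backward. Keep those copies, and use $a$ or $b$ accordingly.

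Impose on each kept switch cluster a value whose label selects that task: "on" for the forward task, and $\lambda$ for the backward task for $\lambda$. Impose independent uniform inputs from the unsolvable sets. All clusters involved belong to one abstraction, so they are disjoint. By Remark 3.4 and Lemma 3.8, for every noise value all outputs are correct with probability at most
$$s=\big(d/(d+1)\big)^{m/2}.$$
Averaging, some fixed choice of inputs has success probability at most $s$ over the noise.

Under that intervention, the high-level model predicts a point mass on correct labels. By Lemma 3.6, the error is at least $\sqrt{1-h_2(s/(1+s))}$. Choose $m$ so that this exceeds $1-\delta$. □

The obstruction here is acyclicity. If feedback were allowed, one could simply put the mechanisms of $A$ and $B$ together, since neither model ever turns on both switches. That interleaving can resolve mutual influence is familiar (see e.g. [18]). The theorem shows that whether it can do so may depend on a homotopy class.

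### 5.2 Marginal models

The models above disagree about the direction of influence, and one merges variables of the other. We now remove both features. The forward task will be stated by neither model. Its answer will be the sum of two uniform variables, one in each model, and it will be enforced by their having a common effect $Z$. We use a randomly shifted truth table, as in [7], and check it with one of two challenges, in the manner of zero-knowledge proofs [4].

Let $\mathcal V=\mathcal O\times\mathcal O\times\mathbb F_2^{\mathcal O}$, $\mathcal V_0=\mathcal O\times\mathbb F_2^{\mathcal O}$ and $\mathcal V_1=\mathcal O\times\mathbb F_2$. For $u\in\mathcal U$ and $\xi\in\mathcal O$, let $\chi_{u,\xi}$ be the indicator function of $\Phi(u)+\xi$. Define surjective homomorphisms $L_{q,\xi}:\mathcal V\to\mathcal V_q$ and elements $\kappa_{q,\xi}(u)\in\mathcal V_q$ by
$$L_{0,\xi}(o,\theta,\chi)=(\theta,\chi),\qquad \kappa_{0,\xi}(u)=(\xi,\chi_{u,\xi}),$$
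$$L_{1,\xi}(o,\theta,\chi)=(o+\theta,\chi(\xi)),\qquad \kappa_{1,\xi}(u)=(\xi,1).$$
Consider the equation
$$L_{q,\xi}(o,\theta,\chi)=\kappa_{q,\xi}(u).\tag{1}$$
If $o\in\Phi(u)$ and $\chi=\chi_{u,\theta}$, it holds for $q=0$ with $\xi=\theta$, and for $q=1$ with $\xi=o+\theta$. Conversely, suppose it holds for each $q$ with some $\xi$. Then $\chi=\chi_{u,\theta}$ and $\chi(o+\theta)=1$, so $o\in\Phi(u)$.

**Definition 5.3.** The *marginal cospan* $A'\to C'\leftarrow B'$ has shared variables $S,K,X_1,\dots,X_d$, together with $Q\in\{0,1\}$ and $Z\in\mathcal O\times(\mathcal V_0\sqcup\mathcal V_1)$. Below, $\xi$ is a fresh uniform element of $\mathcal O$.

1. $A'$ also has a switch $E\in\{\text{off}\}\sqcup\Lambda\sqcup\mathcal V$ and a uniform variable $H\in\mathcal V$, with first component $H_1$. If $E=\lambda\in\Lambda$, then $u=\Psi(H_1,\lambda)$. Otherwise $u=u^\circ$. Further,
$$Q=[E=H],\qquad Z=\big(\xi,L_{Q,\xi}(H)\big).$$
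2. $B'$ also has a switch $E'\in\{\text{off}\}\sqcup\mathcal V$ and a uniform variable $R\in\mathcal V$. The variables $S$ and $X_j$ have their rest values, and
$$K=Q=[E'=R],\qquad Z=\big(\xi,\kappa_{Q,\xi}(u)-L_{Q,\xi}(R)\big).$$
3. $C'$ has only the shared variables. Here $u=u^\circ$, $Q=0$, and $Z$ is uniform on $\mathcal O\times\mathcal V_Q$.

Both abstractions forget the two private variables and do nothing else. They are exact, since surjective homomorphisms preserve uniform distributions. The list $E,E',H,R,S,K,X_1,\dots,X_d,Q,Z$ is a causal order for both models.

**Theorem 5.4.** If $\Delta$ is fillable, the marginal cospan has an exact common refinement. Conversely, suppose it has a common refinement with $T$ variables and error $\epsilon<1/\sqrt{8(d+1)}$. Then there is a schedule $P\subseteq W\times[T]^d$, so $\Delta$ is fillable.

*Proof.* Suppose $\Delta$ is fillable. The variables of $M$ are, in order: $E,E',R$; the relay of Proposition 4.4; a variable $H^+\in\mathcal V_0$; and $Q,Z$. The cluster of $H$ is $\mathbf Y\cup\{H^+\}$, with label $H=(\ell y,H^+)$. The other clusters are the evident ones. The switches are off, $R$ is uniform with first component $R_1$, and the remaining mechanisms are as follows.

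- If $E$ is not off, the variables in the cluster of $H$ are independent and uniform.
- If $E$ is off, then $\mathbf Y$ follows $\rho_{R_1}$. We draw a fresh uniform $\theta\in\mathcal O$ and choose $H^+$ so that
$$H+R=(o,\theta,\chi_{u,\theta}),\tag{2}$$
where $x$ is the value of $\mathbf U$, $u=\ell x$ and $o=\Phi(u,\pi x)$.
- If $E=\lambda\in\Lambda$, then $\mathbf U$ follows the solution of the backward task for $\lambda$. Otherwise it takes a fixed value with label $u^\circ$, except that $K=[E'=R]$.
- $Q=1$ if and only if $E=H$ or $E'=R$.
- $Z=(\xi,L_{Q,\xi}(H))$. Here $\xi$ is the second component of $H+R$ if $Q=0$, and the sum of its first two components if $Q=1$.

Consider an intervention on clusters of $A'$. Then $E'$ is off, so $u$ and $Q$ follow the mechanisms of $A'$. It remains to check that $H$ is uniform unless imposed, and that $\xi$ is uniform and independent of $H,u,Q$.

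If $H$ is imposed or $E$ is not off, then $R$ is independent of $H,u,Q$, and both claims follow using Proposition 4.4(4). Otherwise $x$ and $Q$ are constant, and hence so is $o$. By (2), $H$ is then uniform and independent of $\theta$, while $\xi$ is $\theta$ or $o+\theta$. So the abstraction to $A'$ is exact.

Under an intervention on clusters of $B'$, the switch $E$ is off. So $R,u,Q$ follow the mechanisms of $B'$, and (2) holds with $\theta$ independent of $R,x,Q$. Hence $\xi$ is uniform and independent of these. Equation (1) gives $L_{Q,\xi}(H)=\kappa_{Q,\xi}(u)-L_{Q,\xi}(R)$. So the abstraction to $B'$ is exact. The square commutes by construction.

For the converse, let $(M,a,b)$ be a common refinement of error $\epsilon$. By Corollary 3.7, any $4(d+1)$ tests can be passed simultaneously. The shared variables have the same clusters and labels under $a$ and $b$. We obtain a relay by taking $\mathbf Y$ to be the cluster of $H$, labelled by $H_1$.

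Imposing suitable values on the switch clusters, and using Remark 3.4, shows that the following tasks are locally solvable:

- every backward task;
- for each $h\in\mathcal V$, giving $Q$ the label $[H=h]$;
- for each $h\in\mathcal V$, giving $K$ or $Q$ the label $[R=h]$.

Regard $H$ and $R$ as functions on the values of their clusters, and put
$$t_0=\max\big(\operatorname{last}(\text{pointer of }H_1),\operatorname{last}(R)\big),\qquad t_1=\max\big(\operatorname{last}(H),\operatorname{last}(R)\big)\ge t_0.$$
Property 1 of Proposition 4.5 holds by definition, and Lemma 3.5 gives property 2. The same lemma gives values $q^0,q^1$ of the cluster of $Q$, with labels $0,1$ and split greater than $t_1$.

For property 3, let $u^0,\dots,u^d$ agree on the variables $\le t_0$. Consider the $2(d+1)$ interventions imposing some $u^m$ and one of $q^0,q^1$. Each is a test for both $a$ and $b$. Fix a noise value passing all $4(d+1)$ tests.

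All these runs agree up to $t_0$, so $R$ has the same label $\bar r$ in each. The two runs with a given $u^m$ agree up to $t_1$, so $H$ has the same label $h^m$ in both. In the run with $u^m$ and challenge label $q$, let $(\xi,z)$ be the label of $Z$. Passing both tests gives
$$L_{q,\xi}(h^m)=z=\kappa_{q,\xi}(\ell u^m)-L_{q,\xi}(\bar r).$$
Thus $h^m+\bar r$ satisfies (1) for each $q$, and its first component lies in $\Phi(\ell u^m)$.

Let $r$ be the first component of $\bar r$, and let $\rho u^m$ be the value of $\mathbf Y$ in the run with $u^m$ and $q^0$. This map is causal, so property 3 holds and Proposition 4.5 applies. □

### 5.3 Undecidability

**Theorem 5.5.** No algorithm distinguishes cospans with an exact common refinement from cospans all of whose common refinements have error greater than $\gamma$. This holds in each of the following settings.

1. The models are deterministic, and $\gamma$ is any fixed number in $(0,1)$.
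2. The two models have nine variables each, on fixed graphs with a common causal order. Both abstractions only forget two variables, and $\gamma=1/6$.

*Proof.* Take $d=3$, and combine Proposition 2.3 with Theorem 5.2 or Theorem 5.4. In the second case each model has $d+6=9$ variables, and $1/6<1/\sqrt{32}$. □

**Corollary 5.6.** Among the marginal cospans with $d=3$ which have an exact common refinement, the least number of variables in a refinement of error at most $1/6$ is not bounded by any computable function of $\Delta$.

*Proof.* Given such a bound $T(\Delta)$, search the subsets of $W\times[T(\Delta)]^3$ for a schedule. By Theorem 5.4 and Lemma 2.5, this decides whether $\Delta$ is fillable. □

**Remark 5.7.** The lower bounds use only the linear order on the variables and the existence of a common noise. They therefore apply to all acyclic structural models with finitely many variables, with arbitrary measurable outcome spaces and dependent noise terms. In the other direction, the refinements of Theorem 5.2 are deterministic, so they also meet requirements of consistency context by context, as in [1].

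We do use that the error is a maximum over all low-level interventions. We make no claim about the variant in [13], where each high-level intervention comes with a chosen distribution of implementations.

## 6 Profinite models

One might hope that two incompatible finite models become compatible inside an infinite one. In [12, Def. 5.1], a *profinite model* $\mathcal X$ is a flat functor which assigns to each finite model $N$ a set $\mathcal X(N)$ of *views*, each with an error. Every finite model gives a profinite one, whose views are its abstractions.

We need only the following consequence of flatness, contained in [12, Prop. 5.6]. Suppose $\alpha\in\mathcal X(A)$ and $\beta\in\mathcal X(B)$ have the same image in $\mathcal X(C)$. Then for every $\epsilon>0$ there are a finite common refinement $(M,a,b)$ and a view $h\in\mathcal X(M)$, mapping to $\alpha$ and $\beta$, with
$$\max(e(a),e(b))+e(h)<\max(e(\alpha),e(\beta))+\epsilon.\tag{3}$$

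**Definition 6.1.** A *profinite common refinement* of a cospan is such a triple $(\mathcal X,\alpha,\beta)$. Its error is $\max(e(\alpha),e(\beta))$.

**Theorem 6.2.** For a marked complex $\Delta$, the following are equivalent.

1. $\Delta$ is fillable.
2. Its marginal cospan has an exact finite common refinement.
3. Its marginal cospan has an exact profinite common refinement.
4. Its marginal cospan has a profinite common refinement of error less than $1/\sqrt{8(d+1)}$.

Moreover, Theorem 5.5 holds for profinite common refinements.

*Proof.* Theorem 5.4 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. By (3), the infimum of the errors of profinite common refinements of any cospan equals that of the finite ones. So Theorem 5.4 also gives $4\Rightarrow1$.

For complexes which are not fillable, the proofs of Theorems 5.2 and 5.4 bound this infimum below by a constant strictly greater than the $\gamma$ of Theorem 5.5. The same reductions therefore apply. □

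In particular, no algorithm decides whether two finite causal models, identified along a common abstraction, are views of any one profinite model.
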